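# The Smoothed Complexity of Constrained K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-means algorithm is often run with constraints on its assignment step, for example to balance the clusters, discard outliers, or enforce fairness. Without constraints its smoothed complexity is polynomial. With bounds on the cluster sizes, the best iteration bound we are aware of is $n^{O(Kd)}$ for $n$ points in $\mathbb R^d$, and for general constraints it is the trivial $K^n$. We prove that with arbitrary size bounds and outliers, the expected number of iterations under Gaussian perturbations of standard deviation $\sigma$ is polynomial in $n$, $K$, $d$ and $1/\sigma$. For an arbitrary family of feasible partitions we prove the bound $(nd/\sigma)^{O(\sqrt K)}$, which is polynomial for every fixed $K$ in all dimensions. A counterexample on the line shows that this exponent is optimal up to a factor $O(\sqrt{\log K})$.

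## 1. Introduction

The K-means algorithm (Lloyd, 1982) alternates between assigning points to centers and moving each center to the mean of its cluster. In many applications the clusters must also satisfy side conditions. These include minimum sizes (Bradley et al., 2000), equal sizes (Malinen & Fränti, 2014), a prescribed number of outliers (Cuesta-Albertos et al., 1997; Chawla & Gionis, 2013), must-link and cannot-link pairs (Wagstaff et al., 2001), and fair representation of groups (Chierichetti et al., 2017). Ding & Xu (2015) give further examples. A standard approach keeps Lloyd's alternation and replaces the nearest-center rule by the cheapest feasible assignment.

The unconstrained algorithm can take exponentially many iterations (Vattani, 2011). Its speed in practice is explained by smoothed analysis (Spielman & Teng, 2004), in which an adversarial dataset is slightly perturbed. After the bounds of Arthur & Vassilvitskii (2009) and Manthey & Röglin (2009), Arthur et al. (2011) proved that its smoothed complexity is polynomial.

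Much less is known with constraints. Bradley et al. (2000) proved finite termination for minimum sizes. Borgwardt et al. (2017) proved a worst-case bound of $n^{O(Kd)}$ iterations for lower and upper size bounds. The existing smoothed analyses use the fact that every point joins its nearest center, and constraints destroy this property. To our knowledge, the following question has remained open, even for two clusters of equal size:

*Does the K-means algorithm keep its polynomial smoothed complexity when the assignments are constrained?*

We show that it does for all size constraints, and for all constraints when $K$ is fixed. It does not when both the constraint and $K$ are unrestricted.

**Our contribution**

- For arbitrary lower and upper bounds on the cluster sizes and on the number of outliers, the smoothed number of iterations is $(nd/\sigma)^{O(1)}$, uniformly in $K$ (Theorem 4.4).
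- For every family of feasible partitions, it is $(nd/\sigma)^{O(\sqrt K)}$ (Theorem 4.6). No structure is assumed of the family.
- There are constraints with $d=1$, $n\le2K$ and $\sigma=K^{-2}$ for which it is $\exp(\Omega(\sqrt{K\log K}))$ (Theorem 3.1). Thus, when $nd/\sigma$ is polynomial in $K$, the worst constraint has smoothed complexity $\exp(\widetilde\Theta(\sqrt K))$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1_S$ for the indicator vector of $S$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Preliminaries

### 2.1. Problem Formulation

We are given $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$, and a number of clusters $K\le n$. An *assignment* is a map $\pi:[n]\to\{0,1,\dots,K\}$ under which clusters $1,\dots,K$ are non-empty. The label $0$ marks outliers. Let $n_a(\pi)=|\pi^{-1}(a)|$. For $a\in[K]$, let $c_a(\pi)$ be the mean of cluster $a$, and let $C(\pi)$ be the tuple of these means.

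For a non-empty family $\mathcal F$ of assignments, the constrained K-means problem is
$$\min_{\pi\in\mathcal F,\;C=(c_1,\dots,c_K)} f(\pi,C)=\sum_{i:\pi(i)\ne0}\|x_i-c_{\pi(i)}\|^2 .$$
With $F(\pi)=f(\pi,C(\pi))$, we have the classical identity
$$f(\pi,C)=F(\pi)+\sum_{a\in[K]}n_a(\pi)\|c_a-c_a(\pi)\|^2. \tag{1}$$

**Definition 2.1 (Size constraint).** $\mathcal F$ is a size constraint if it consists of all assignments with $n_a^-\le n_a(\pi)\le n_a^+$ for $a=0,\dots,K$. The bounds are integers, and $n_a^-\ge1$ for $a\in[K]$.

**Definition 2.2 (Partition constraint).** $\mathcal F$ is a partition constraint if none of its members uses the label $0$. It is otherwise arbitrary.

### 2.2. Perturbation Model

An adversary fixes $\mathcal F$, means $\mu_i\in[0,1]^d$, and $\sigma\in(0,1]$. The points $x_i\sim\mathcal N(\mu_i,\sigma^2I)$ are then drawn independently. Throughout,
$$M=\lceil100\,nd/\sigma\rceil .$$

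A probability is *negligible* if it is at most $M^{O(1)}(n+1)^{-n}$. The dataset is *regular* if $\|x_i\|\le M$ for all $i$, and the means of any two disjoint non-empty subsets are at least $\tau=M^{-2n}$ apart. Regularity fails with negligible probability (Appendix A).

## 3. Constrained K-means Algorithm

The algorithm operates as follows.

- **Step 1.** Choose initial centers $C_0$ and set $t=1$.
- **Step 2.** Choose $\pi_t\in\arg\min_{\pi\in\mathcal F}f(\pi,C_{t-1})$.
- **Step 3.** Set $C_t=C(\pi_t)$.
- **Step 4.** Stop if $t\ge2$ and $F(\pi_t)=F(\pi_{t-1})$. Otherwise increase $t$ and return to Step 2.

Let $T$ be the largest number of iterations over all initial centers and all ways of breaking ties. Both may depend on the perturbed data. The loss decreases strictly until the last iteration, so $T\le(K+1)^n+1$.

### 3.1. Counterexample to a Polynomial Bound for All Constraints

**Theorem 3.1.** *For every sufficiently large $K$, there are means and a partition constraint with $d=1$, $n\le2K$ and $\sigma=K^{-2}$ such that $T\ge\exp(\Omega(\sqrt{K\log K}))$ with probability $1-o(1)$.*

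The constraint is fixed before the perturbation, but it can still react to it. In the construction, $K-4$ singleton clusters store a permutation that the algorithm never changes. This permutation records the relevant perturbations to high precision. The constraint uses that record to lead the other four clusters along a slowly expanding spiral. The details are in Appendix B.

### 3.2. Previous Research on Smoothed Complexity

Our proof for size constraints builds on Arthur et al. (2011). From their work we take the transition graph, the recovery of a center from the points that enter and leave its cluster, and the separate treatment of nodes of degree one and two. Size constraints replace Voronoi diagrams by power diagrams (Aurenhammer et al., 1998), whose weights depend on the whole dataset. We control these weights through complementary slackness.

For general constraints there is no such diagram. We use an isolation argument in the style of Beier & Vöcking (2006) and Röglin & Teng (2009), adapted to centers that may be exponentially close. Distinguishing iterations by whether more than about $\sqrt K$ clusters change goes back to the unconstrained analysis of Manthey & Röglin (2009).

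## 4. Smoothed Complexity Bounds

We first reduce the running time to a static property of the dataset, and then establish this property for both kinds of constraints. The omitted proofs are in Appendices A, C and D.

### 4.1. A Sufficient Condition for Fast Convergence

By (1), for $t\ge2$ the decrease in one iteration is a sum of two nonnegative terms:
$$F(\pi_{t-1})-F(\pi_t)=\big[f(\pi_{t-1},C_{t-1})-f(\pi_t,C_{t-1})\big]+\sum_{a\in[K]} n_a(\pi_t)\|c_a(\pi_t)-c_a(\pi_{t-1})\|^2. \tag{2}$$
Li et al. (2025, Lemma 4.1 and Theorem 4.3) use the one-point case of this splitting to show that moving a tied point strictly lowers the loss when the centers are distinct. Under constraints, many points move together and their effects on the centers can cancel. We must bound how often both terms are small.

**Definition 4.1 (Plateau).** A set $W\subseteq\mathcal F$ is an $\varepsilon$-plateau if each $\pi\in W$ has centers $C^\pi=(c_a^\pi)$ with the following properties.

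1. $C^\pi$ is the tuple of means of some assignment, and $\pi$ minimizes $f(\cdot,C^\pi)$ over $\mathcal F$.
2. Every $\pi'\in W$ satisfies $f(\pi',C^\pi)\le f(\pi,C^\pi)+\varepsilon$ and $\|c_a(\pi')-c_a^\pi\|\le\varepsilon$ for all $a\in[K]$.

Let $p(\varepsilon,L)$ be the probability that the dataset is regular and has an $\varepsilon$-plateau with at least $L$ members.

**Lemma 4.2.** *Let $L\in\mathbb N$ and $\varepsilon_0\in(0,1]$. Suppose that, for a negligible $p_0$,*
$$p(\varepsilon,L)\le(\varepsilon/\varepsilon_0)^3+p_0\qquad\text{for all }0<\varepsilon\le\varepsilon_0. \tag{3}$$
*Then $\mathbb E\,T\le M^{O(1)}L^2/\varepsilon_0^2$.*

### 4.2. Size Constraints and Outliers

**Proposition 4.3.** *For every size constraint, (3) holds with $L=M^{O(1)}$ and $\varepsilon_0=M^{-O(1)}$.*

Together with Lemma 4.2, this gives our first main result.

**Theorem 4.4.** *For every size constraint, $\mathbb E\,T\le(nd/\sigma)^{O(1)}$.*

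Here Step 2 is a minimum-cost flow problem, so the total expected running time is also polynomial. The theorem covers the algorithms of Bradley et al. (2000) and Malinen & Fränti (2014). It also covers the outlier algorithm of Chawla & Gionis (2013) if clusters that become empty are deleted. Such a run splits into at most $K$ phases without an empty cluster, and the theorem bounds each phase.

### 4.3. Arbitrary Constraints

**Proposition 4.5.** *For every partition constraint, (3) holds with $L=M^{O(\sqrt K)}$ and $\varepsilon_0=M^{-O(\sqrt K)}$.*

Lemma 4.2 then gives our second main result.

**Theorem 4.6.** *For every partition constraint, $\mathbb E\,T\le(nd/\sigma)^{O(\sqrt K)}$.*

This bounds the number of exact assignment steps under any combination of pairwise, fairness and size requirements. It also covers the free-support Wasserstein barycenter iteration (Cuturi & Doucet, 2014), with full steps and matchings as transport plans, for any number of equally weighted uniform measures on $K$ points. There the constraint is that each cluster contains one point of each measure.

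In Theorem 3.1 we have $nd/\sigma\le2K^3$. Hence the exponent in Theorem 4.6 cannot be replaced by $o(\sqrt{K/\log K})$.

## 5. Conclusion

Size constraints and outliers preserve the polynomial smoothed complexity of the K-means algorithm. Arbitrary partition constraints preserve it for fixed $K$, with an exponent that grows like $\sqrt K$ up to a logarithmic factor.

The degree of the polynomial in Theorem 4.4 is a very large constant, which we have not tried to reduce. Our results concern unweighted points. The constraint in Theorem 3.1 is artificial, and it remains open whether fairness constraints admit a bound that is polynomial in $K$.

## A. Supporting Lemmas

**Lemma A.1.** *Let $g,g_1,\dots,g_n$ be independent Gaussian vectors in $\mathbb R^d$ with arbitrary means and covariance $\varsigma^2I$. For $\eta>0$, $t\in\mathbb R$, $c\in\mathbb R^d$ and $u\ne0$:*

- *(a) $\Pr[\,|\langle g,u\rangle-t|\le\eta\|u\|\,]\le\eta/\varsigma$.*
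- *(b) $\Pr[\,|\|g-c\|^2-t|\le\eta\,]\le2\sqrt\eta/\varsigma$.*
- *(c) If $v_1,\dots,v_r\in\mathbb Z^n$ are linearly independent, then $\Pr[\,\|\sum_iv_j(i)g_i\|\le\eta\text{ for all }j\,]\le(\eta/\varsigma)^{rd}$.*

*Proof.* Each one-dimensional marginal has density at most $1/(\sqrt{2\pi}\varsigma)$, which gives (a). For (b), condition on all coordinates but one. The set $\{s:|s^2-t'|\le\eta\}$ has length at most $2\sqrt{2\eta}$ for every $t'$.

For (c), choose a nonsingular $r\times r$ submatrix and condition on the other $g_i$. Its determinant is at least $1$ in absolute value. In each coordinate, the remaining variables are therefore confined to a set of volume at most $(2\eta)^r$. ∎

A standard Gaussian vector has norm above $M/2$ with probability at most $e^{-M^2/10}$. By (c), some two disjoint non-empty sets have means within $\tau$ with probability at most $3^nn^2\tau/\sigma$. Hence regularity fails with negligible probability.

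**Lemma A.2.** *Let the rows of a matrix be indexed by the nodes of a loopless multigraph without isolated nodes. Suppose that each edge has a column that is nonzero exactly at its two ends. Then any $t$ rows have rank at least $t/2$.*

*Proof.* In a linear dependence, a zero coefficient at one node forces zero coefficients throughout its component. So the rows become independent after deleting one row from each component that they cover entirely. There are at most $t/2$ such components. ∎

**Proof of Lemma 4.2.** Suppose that the data are regular and that every $\varepsilon$-plateau has fewer than $L$ members. Put $\eta=\varepsilon^2/(2nL)$.

Assume that $F(\pi_t)-F(\pi_{t+L})\le\eta$, where $t\ge1$ and iteration $t+L$ is not the last. By (2) and the Cauchy–Schwarz inequality, any two of $C_t,\dots,C_{t+L}$ differ by at most $\sqrt{L\eta}\le\varepsilon$ in each center. By (1), for $s,s'\in\{t+1,\dots,t+L\}$,
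$$f(\pi_{s'},C_{s-1})-f(\pi_s,C_{s-1})\le\eta+nL\eta\le\varepsilon .$$
So the $L$ distinct assignments $\pi_s$, with $C^{\pi_s}=C_{s-1}$, form a plateau. This is a contradiction.

Every such block therefore lowers the loss by more than $\eta$. Since $F(\pi_1)\le M^3$, we obtain $T\le L^2M^4/\varepsilon^2$.

With $T_0=L^2M^4/\varepsilon_0^2$, it follows from (3) that $\Pr[T>uT_0]\le u^{-3/2}+p_1$ for all $u\ge1$, where $p_1$ is negligible. Integrating up to $(K+1)^n+1$ gives $\mathbb E\,T\le3T_0+M^{O(1)}$. ∎

## B. Detailed Counterexample: Proof of Theorem 3.1

We use the following theorem of Lueker (1998). There is a constant $\kappa$ such that, for all sufficiently small $\eta$, any $\kappa\log(1/\eta)$ or more independent uniform variables on $[-1,1]$ have this property with probability at least $1-\eta$: every number in $[-\frac12,\frac12]$ is within $\eta$ of one of their subset sums.

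We work with noise of variance one and rescale at the end. Let $b=\lfloor c\sqrt{K\log K}\rfloor$ for a small constant $c>0$. Put $H=2^b$, $\theta=1/H$ and $\eta=\theta^2/1000$.

**The spiral.** For $0\le t\le H$, let $z_t=e^{t\theta\tan\theta}(\cos t\theta,\sin t\theta)$, so that $\|z_t\|\le2$. Then
$$\langle z_t,z_j\rangle=e^{2t\theta\tan\theta}\,\psi((j-t)\theta),\qquad\psi(u)=e^{u\tan\theta}\cos u .$$
On $[-1,1]$ we have $(\log\psi)''\le-1$, and $\psi$ attains its maximum $\psi(\theta)\ge1$ at $\theta$. Hence, for $t<H$ and $j\ne t+1$,
$$\langle z_t,z_{t+1}\rangle-\langle z_t,z_j\rangle\ge1-e^{-\theta^2/2}\ge\theta^2/4. \tag{4}$$

**Two registers.** Each register has two clusters and $p$ pairs of points with mean zero. Here $p=\Theta(b)$ is even and is a sufficiently large multiple of $b$. Every feasible assignment splits each pair between the two clusters of its register.

The difference of the two cluster sums is a signed sum $\sum_j\pm y_j$, where the pair differences $y_j\sim\mathcal N(0,2)$ are independent. Let $s(\pi)\in\mathbb R^2$ collect the two signed sums. At the centers $C(\pi)$, the registers contribute
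$$\text{const}-\langle s(\pi),s(\pi')\rangle/p \tag{5}$$
to the loss of $\pi'$, where the constant does not depend on $\pi'$.

With probability $1-o(1)$, the following hold in each register.

- All $|y_j|\le p$, and $|\sum_jy_j|\le p^{2/3}$.
- The subset sums of the first half approximate every number in $[-\frac12,\frac12]$ within $\eta/2$. Indeed, $\mathcal N(0,2)$ is a mixture in which the uniform law on $[-1,1]$ has weight $2/5$. With high probability at least $p/10$ of these variables come from that component, and Lueker's theorem applies to them.
- The second half has $\Omega(p)$ variables in each of $[\frac14,\frac12]$ and $[-\frac12,-\frac14]$.

Given $z\in[-2,2]$, add variables of the second half one at a time to come within $\frac12$ of $(z+\sum_jy_j)/2$, and correct the remainder with the first half. Giving the chosen variables the sign $+$ and the others the sign $-$ produces a signed sum within $\eta$ of $z$.

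**The memory.** Take $K-4$ further points with means $10pj$, $j\in[K-4]$. Every feasible assignment maps them bijectively to the remaining $K-4$ clusters. With probability $1-o(1)$, they are at pairwise distance at least $8p$.

**The constraint.** Consider the vectors $\tilde y\in[-p,p]^{2p}$ whose entries are multiples of $\eta/p$. There are $2^{O(b^2)}\le(K-4)!$ of them if $c$ is small, so we can give each its own memory bijection.

Call $\tilde y$ *good* if, for every $t$, some choice of signs gives signed sums of $\tilde y$ within $2\eta$ of $z_t$ in both coordinates. For each good $\tilde y$ and each $t$, fix one such choice and combine it with the bijection of $\tilde y$. Let $\mathcal F$ consist of the resulting assignments $\pi_{\tilde y,t}$. This family does not depend on the noise.

**The run.** Round the actual differences towards zero to obtain $\tilde y$, which is good on the events above. Then $\|s(\pi_{\tilde y,t})-z_t\|\le3\sqrt2\,\eta\le\theta^2/200$. Replacing the spiral points by these vectors changes each inner product in (4) by at most $\theta^2/40$.

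Consider the centers $C(\pi_{\tilde y,t})$ with $t<H$. Changing the memory bijection costs at least $64p^2$, whereas (5) varies by at most $9p$. So the bijection is kept, and by (4) and (5) the unique optimal assignment is $\pi_{\tilde y,t+1}$. Starting from $C(\pi_{\tilde y,0})$, the algorithm performs at least $H$ iterations.

Finally, $n=K-4+4p\le2K$ and $10pK\le K^2$ for large $K$. Scaling all points by $K^{-2}$ completes the proof. ∎

## C. Proof of Proposition 4.3

Assume that $\varepsilon\le M^{-\Lambda}$ for a large constant $\Lambda$, and put $\delta=\varepsilon^{1/4}$. We show that, except with probability $(M^{O(1)}\varepsilon)^3$, any two members of a plateau of a regular dataset differ in fewer than $m_0$ points. Here $m_0$ is a large absolute constant. Every plateau then has fewer than $L=M^{2m_0}$ members, which proves the proposition.

### C.1. Flat Pairs

Call two disjoint non-empty sets $S,S'\subseteq[n]$ a *flat pair* if their points have norm at most $M$, some hyperplane weakly separates them, and their means are within $4\delta$.

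**Lemma C.1.** *Except with probability $(M^{O(1)}\varepsilon)^3$, every collection of disjoint flat pairs covers fewer than $48$ points.*

*Proof.* We claim that a fixed pair with $s=|S|+|S'|$ is flat with probability at most $M^{O(s)}\delta^{s/4}$. If $s\le4d$, apply Lemma A.1(c) to $|S'|\mathbf 1_S-|S|\mathbf 1_{S'}$.

Suppose that $s>4d$. Both means are within $4\delta$ of the separating hyperplane. Each set lies on one side of it, so all $s$ points are within $4n\delta$ of it. Rounding its unit normal and its offset to precision $\delta$ leaves $(M^{O(1)}/\delta)^{d+1}$ possible hyperplanes, and the points are within $M^{O(1)}\delta$ of one of them. By Lemma A.1(a), the probability is at most $M^{O(s)}\delta^{s-d-1}$. This proves the claim.

Disjoint pairs are flat independently, and there are at most $M^{2s}$ collections covering $s$ points in total. Summing $(M^{O(1)}\varepsilon)^{s/16}$ over $s\ge48$ proves the lemma. ∎

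### C.2. Consequences of a Plateau

Suppose that the data are regular and satisfy the conclusion of Lemma C.1. Let $\pi,\pi'$ be members of a plateau that differ in $m\ge m_0$ points, and write $C^\pi=(c_a)$. Put $D(x,a)=\|x-c_a\|^2$ for $a\in[K]$, and $D(x,0)=0$.

The *transition graph* has an arc $i$ from $\pi(i)$ to $\pi'(i)$ for each of these $m$ points. Its nodes are the labels incident to an arc. Let $Z$ be its incidence matrix, with $+1$ at heads and $-1$ at tails, and let $\nu_a=n_a(\pi')-n_a(\pi)$. Divide the nodes other than $0$ into
$$U=\{a:\nu_a\ne0\},\qquad B=\{a:\nu_a=0\}.$$
By Definition 4.1,
$$\Big\|\sum_iZ_{ai}x_i-\nu_ac_a\Big\|\le2n\varepsilon\qquad(a\in U\cup B). \tag{6}$$

The linear relaxation of Step 2 is integral. Duality therefore gives prices $w_0,\dots,w_K$ such that $\pi(i)$ minimizes $D(x_i,a)-w_a$ over $a$ for every $i$. Moreover, $w_a>0$ implies $n_a(\pi)=n_a^-$, and $w_a<0$ implies $n_a(\pi)=n_a^+$.

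For an arc $i$ from $a$ to $b$, put $r_i=D(x_i,b)-w_b-D(x_i,a)+w_a$. Then
$$\varepsilon\ge f(\pi',C^\pi)-f(\pi,C^\pi)=\sum_ir_i+\sum_aw_a\nu_a ,$$
and every summand is nonnegative. Consequently,
$$0\le r_i\le\varepsilon\ \text{ for every arc},\qquad|w_a|\le\varepsilon\ \text{ for }a\in U. \tag{7}$$

Call an arc *short* if its ends $a,b$ are nonzero and $\|c_a-c_b\|\le\delta$.

**Lemma C.2.** *There are $O(1)$ short arcs. All but $O(1)$ of the degree-one nodes of $U$ have their neighbor in $B$.*

*Proof.* The centers are distinct, so the prices give a hyperplane weakly separating any two clusters of $\pi$. Two clusters whose centers are within $2\delta$ thus form a flat pair.

Take a maximal matching of such pairs. It covers fewer than $48$ clusters. If an unmatched cluster has a partner within $\delta$, that partner is matched. Two unmatched clusters cannot share such a partner, by maximality. So fewer than $96$ clusters have a partner within $\delta$, and each has fewer than $48$ points. Every short arc is a point of one of these clusters.

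Now let $a\in U$ have a single arc $i$, with other end $b$. By (6), $\|x_i-c_a\|\le2n\varepsilon$. If $b\in U$, then (7) gives $\|x_i-c_b\|^2\le4\varepsilon$, so the arc is short.

If $b=0$, then (7) gives $w_a-w_0\le2\varepsilon$. Cluster $a$ is non-empty under both assignments, so it contains a point $j$ that does not move. Since $\pi(j)=a$, we have $\|x_j-c_a\|^2\le w_a-w_0$. Hence $\{i\},\{j\}$ is a flat pair. These pairs are disjoint for different $a$, so there are fewer than $24$ of them. ∎

### C.3. The Union Bound

There are at most $M^{3m}$ transition graphs with $m$ arcs, counting the identities of the points and labels. Each determines $U$ and $B$. We show that a fixed graph arises as in Section C.2 with probability at most
$$M^{O(m)}\varepsilon^{m/600}. \tag{8}$$
Summing over all graphs with $m\ge m_0$ then completes the proof.

**Case 1: $|B|d\ge m/300$.** For $a\in B$, inequality (6) does not involve $c_a$. These rows of $Z$ have rank at least $|B|/2$ by Lemma A.2, so Lemma A.1(c) gives (8).

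In the remaining cases $|B|d<m/300$, and we guess the unknown parameters. Prices at adjacent nodes differ by at most $4M^2+\varepsilon$. By (7), they are bounded in absolute value by $M^{O(1)}$ in each component that meets $U$. In every other component we shift the prices by a constant to obtain the same bound. This leaves each $r_i$ unchanged.

Choose from fixed $\varepsilon$-nets approximations $\hat c_a$ for $a\in B$ and $\hat w_a$ for the nodes outside $U$. The number of guesses is at most
$$(M^{O(1)}/\varepsilon)^{|B|(d+1)+1}\le M^{O(m)}\varepsilon^{-m/100}.$$
For $a\in U$, set $\hat c_a=\sum_iZ_{ai}x_i/\nu_a$ and $\hat w_a=0$. Define $\hat D$ from these centers. For the correct guess, (6) and (7) show that $\|\hat c_a-c_a\|\le2n\varepsilon$, and that every arc $i$ from $a$ to $b$ satisfies
$$|\hat D(x_i,b)-\hat w_b-\hat D(x_i,a)+\hat w_a|\le M^{O(1)}\varepsilon. \tag{9}$$
Also, by Lemma C.2, only $O(1)$ arcs have nonzero ends with $\|\hat c_a-\hat c_b\|\le\delta/2$.

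It suffices to show that a fixed guess has these two properties with probability at most $M^{O(m)}\varepsilon^{m/50}$. We compute this probability under the unconditioned Gaussian law. Since $m_0$ is large, it is enough to obtain $m/20-O(1)$ factors of $M^{O(1)}\sqrt\varepsilon$.

**Case 2: $|U|\le19m/20$.** Let $Z_U$ consist of the rows in $U$. Choose a column basis $I$ of $Z_U$, and let $J$ be the other arcs, so that $|J|\ge m/20$. By total unimodularity, the kernel of $Z_U$ is $\{v:v_I=Qv_J\}$ for a matrix $Q$ with entries in $\{0,\pm1\}$.

Condition on the sums $\sum_iZ_{ai}x_i$ for $a\in U$. This fixes all $\hat c_a$. The $d$ coordinates remain independent, and in each of them $(x_i)_{i\in J}$ is Gaussian with covariance
$$\sigma^2(\mathrm{Id}+Q^\top Q)^{-1}\succeq(\sigma/n)^2\,\mathrm{Id}.$$
So we may write these points as independent $\mathcal N(0,(\sigma/n)^2\mathrm{Id})$ vectors plus an independent remainder, and condition on the remainder.

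Discard the $O(1)$ arcs with $\|\hat c_a-\hat c_b\|\le\delta/2$. If there are more of them, the guess has already failed. For each other arc in $J$, condition (9) confines $x_i$ to a fixed slab of width $M^{O(1)}\varepsilon/\delta$, or to a fixed spherical shell if one end is $0$. Lemma A.1(a,b) gives the required factors.

**Case 3: at least $m/20$ nodes of $U$ have degree one.** By Lemma C.2, the graph can arise only if all but $O(1)$ of them have their neighbor in $B$. For such a node $a$ with arc $i$, we have $\hat c_a=x_i$. Thus (9) confines $x_i$ to a shell determined by the guess. These arcs are distinct, so Lemma A.1(b) gives the required factors.

**Case 4: none of the above.** Let $u_1$ and $u_2$ count the nodes of $U$ of degree one and two. Summing degrees gives $2m\ge u_1+2u_2+3(|U|-u_1-u_2)$, so $u_2\ge3m/4$. At most $m/2$ arc ends lie at other nodes. Hence at least $m/2$ arcs join two degree-two nodes of $U$.

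Let $i$ be such an arc, with ends $a,b$. Let $j$ and $j'$ be the other arcs at $a$ and $b$. Since $\nu_a,\nu_b\ne0$,
$$\hat c_a=(x_i+x_j)/2,\qquad\hat c_b=(x_i+x_{j'})/2 .$$
If $j=j'$, then $\hat c_a=\hat c_b$, which can hold for only $O(1)$ arcs. Otherwise (9) gives
$$\big|\,\|x_i-x_j\|^2-\|x_i-x_{j'}\|^2\big|\le M^{O(1)}\varepsilon .$$
This has probability at most $M^{O(1)}\sqrt\varepsilon$ by Lemma A.1(b).

Each arc belongs to at most three triples $\{i,j,j'\}$, so each triple meets at most six others. We can therefore choose $m/14-O(1)$ disjoint triples. Their events are independent, which gives the required factors. ∎

## D. Proof of Proposition 4.5

Assume that $K\ge2$, since otherwise $\mathcal F$ has one member.

### D.1. Isolation at Every Scale

For points $y=(y_i)$ and vectors $u=(u_a)$, define
$$V_{y,u}(\pi)=\sum_i\langle y_i,u_{\pi(i)}\rangle,\qquad\operatorname{dist}_u(\pi,\pi')=\max_i\|u_{\pi(i)}-u_{\pi'(i)}\| .$$
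Among assignments with the same cluster sizes, minimizing $f(\cdot,C)$ is equivalent to maximizing $V_{x,C}$.

**Lemma D.1.** *Fix a non-empty $\mathcal A\subseteq[K]^n$, vectors $u$, a number $\eta>0$ and $R\in\mathbb N$. Let the $y_i$ be independent Gaussians with covariance $\varsigma^2I$, and write $V=V_{y,u}$. Except with probability $(nK^3\eta/\varsigma)^R$, both of the following hold.*

- *(a) If the $u_a$ are distinct, then fewer than $K^R$ assignments belong to*
$$\mathcal P(\mathcal A)=\{\pi\in\mathcal A:V(\pi)\ge V(\pi')-\eta\operatorname{dist}_u(\pi,\pi')\text{ for all }\pi'\in\mathcal A\}.$$
- *(b) For every $\theta>0$, any subset of $\mathcal A$ with pairwise $\operatorname{dist}_u\ge\theta$ and with $V\ge\max_{\mathcal A}V-\eta\theta$ has fewer than $K^R$ members.*

*Proof.* Consider a sequence $(i_j,a_j,b_j,e_j)_{j\le R}$ with distinct points $i_j$ and with $u_{a_j}\ne u_{b_j}$. Let
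$$\mathcal A_j=\{\pi\in\mathcal A:\pi(i_l)=e_l\text{ for all }l<j\}.$$
Call the sequence a *chain* if, for each $j$, the maxima of $V$ over $\mathcal A_j$ subject to $\pi(i_j)=a_j$ and subject to $\pi(i_j)=b_j$ both exist and differ by at most $\eta\|u_{a_j}-u_{b_j}\|$.

The $j$-th difference equals $\langle y_{i_j},u_{a_j}-u_{b_j}\rangle$ plus a function of the points outside $\{i_1,\dots,i_j\}$. Integrate over $y_{i_1},y_{i_2},\dots$ in this order, using Lemma A.1(a). A fixed sequence is then a chain with probability at most $(\eta/\varsigma)^R$. There are at most $(nK^3)^R$ sequences, so it remains to build a chain when (a) or (b) fails.

Suppose that (a) fails. We maintain $|\mathcal P(\mathcal A_j)|\ge K^{R-j+1}$. Choose two members of $\mathcal P(\mathcal A_j)$ at the largest distance $\theta>0$. Let this distance be attained at the point $i_j$, with labels $a_j,b_j$. A maximizer of $V$ on $\mathcal A_j$ also lies in $\mathcal P(\mathcal A_j)$, so both chosen members are within $\eta\theta$ of the maximum. This is the $j$-th chain condition.

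Let $e_j$ be the most frequent label of $i_j$ in $\mathcal P(\mathcal A_j)$. The invariant persists because $\mathcal P(\mathcal A_j)\cap\mathcal A_{j+1}\subseteq\mathcal P(\mathcal A_{j+1})$.

If (b) fails, proceed in the same way within the given subset. Any two remaining members give a point with $\|u_{a_j}-u_{b_j}\|\ge\theta$, and both constrained maxima are within $\eta\theta$ of $\max_{\mathcal A}V$. ∎

For $0<\rho\le\frac12$ and $A\subseteq[K]$, say that $u$ *$\rho$-approximates* $C$ on $A$ if
$$\|(u_a-u_b)-(c_a-c_b)\|\le\rho\|c_a-c_b\|\qquad(a,b\in A).$$

**Lemma D.2.** *There is a fixed set $\mathcal U(A,\rho)$ of at most $(M^{O(1)}/\rho)^{|A|d}$ tuples that contains a $\rho$-approximation on $A$ of every $C$ whose pairwise distances lie in $[\tau,2M]$.*

*Proof.* For each of the $O(n\log M)$ powers of two $s\in[\tau,4M]$, take a $(\rho s/2K)$-net of the ball of radius $s$. Their union approximates any vector $e$ with length in $[\tau,2M]$ within $\rho\|e\|/K$.

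Round in this way the edge vectors of a minimum spanning tree on $(c_a)_{a\in A}$. Reconstruct $u$ from the rounded edges, with $u_a=0$ at the root and outside $A$. The tree path from $a$ to $b$ has fewer than $K$ edges, each of length at most $\|c_a-c_b\|$. This gives the error bound. There are at most $|A|^{|A|}$ rooted trees, which gives the count. ∎

Suppose that $\|x_i\|\le M$ and $\|y_i-x_i\|\le M\rho$ for all $i$, and that $u$ $\rho$-approximates $C$ on $A$. Let $\pi,\pi'$ have the same clusters outside $A$. Comparing the sums term by term, and using $\|c_a-c_b\|\le2\|u_a-u_b\|$ on $A$, gives
$$\big|[V_{y,u}(\pi)-V_{y,u}(\pi')]-[V_{x,C}(\pi)-V_{x,C}(\pi')]\big|\le3nM\rho\operatorname{dist}_u(\pi,\pi'). \tag{10}$$

### D.2. Bounding the Size of a Plateau

Let $q=\lceil\sqrt K\rceil$ and $\varepsilon=M^{-\lambda}$, where $\lambda\ge\Lambda q$. The constant $\Lambda\ge60$ is chosen last. The integer constants $\kappa_1,\kappa_2$ below do not depend on it.

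Put $\rho_1=M^{-8}$ and $\rho_2=\sqrt\varepsilon$. Write
$$x_i=y_i+g_i+h_i,\qquad z_i=y_i+g_i,$$
with independent Gaussian summands. Here $g_i$ and $h_i$ are centered with standard deviations $\rho_1$ and $\rho_2$, and $y_i$ has standard deviation at least $\sigma/2$. Except with negligible probability, uniformly in $\varepsilon$, we have $\|x_i-y_i\|\le M\rho_1$ and $\|x_i-z_i\|\le M\rho_2$ for all $i$.

We use these bounds and regularity only in deterministic implications, and never condition on them. We exclude four further events, each of probability at most $\varepsilon^3$.

**Step 1: a catalog determined by $y$.** Apply Lemma D.1(a) to $y$ with $\eta=M^{-6}$. Do so for each $u\in\mathcal U([K],\rho_1)$ with distinct entries, and for each subfamily of $\mathcal F$ obtained by fixing all cluster sizes. There are $M^{O(Kd)}$ choices, each with failure probability at most $M^{-2R}$. Some $R=O(Kd+\lambda)$ makes the total at most $\varepsilon^3$.

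Let $\mathcal C$ be the union of the resulting sets $\mathcal P$. It depends only on $y$. Since $K\le q\lambda$, outside the excluded event
$$|\mathcal C|\le M^{O(Kd+\lambda)}\le\varepsilon^{-\kappa_1qd}.$$
Every member $\pi$ of a plateau maximizes $V_{x,C^\pi}$ among the feasible assignments with its cluster sizes. By Lemma D.2 and (10), it belongs to $\mathcal C$.

**Step 2: few clusters change.** Put $k_0=(8\kappa_1+12)q$, and condition on $y$. Let $\pi,\pi'\in\mathcal C$ differ in more than $k_0$ clusters. For each changed cluster, put
$$v_a=n_a(\pi')\mathbf 1_{\pi^{-1}(a)}-n_a(\pi)\mathbf 1_{\pi'^{-1}(a)} .$$
These vectors have rank at least $k_0/2$, by Lemma A.2 applied to the transition graph.

If $\pi$ and $\pi'$ lie in one plateau, then $\|\sum_iv_a(i)x_i\|\le2n^2\varepsilon$ for each $a$. By Lemma A.1(c), this has probability at most $(2n^2\varepsilon/\rho_1)^{k_0d/2}\le\varepsilon^{k_0d/4}$. The union over all pairs in $\mathcal C$ has probability at most $\varepsilon^3$. So we may assume that any two members of a plateau differ in at most $k_0$ clusters.

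**Step 3: short lists determined by $y$ and $g$.** A *hierarchy* on $A\subseteq[K]$ is a sequence of partitions $\mathcal G_1=\{A\},\mathcal G_2,\dots,\mathcal G_{|A|}$, each obtained from the previous one by splitting one group in two. The *level-$l$ labeling* of an assignment replaces each label in $A$ by its group in $\mathcal G_l$.

A *frame* consists of an assignment $\pi_0\in\mathcal C$, a set $A$ with $2\le|A|\le k_0$, a hierarchy on $A$, and a tuple $u\in\mathcal U(A,\rho_2)$ with distinct entries on $A$. There are at most $K^{2k_0}$ hierarchies on $A$. By Step 1 and Lemma D.2, the number of pairs of a frame and a level is at most $\varepsilon^{-\kappa_2qd}$.

For a frame and a level $l\ge2$, define the following.

- $\mathcal A_l$ is the set of members of $\mathcal F$ with the same cluster sizes and the same level-$(l-1)$ labeling as $\pi_0$.
- $\theta_l$ is the least value of $\|u_a-u_b\|$ over labels in different groups of $\mathcal G_l$.
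- The *list* is the set of level-$l$ labelings of those $\pi\in\mathcal A_l$ with
$$V_{z,u}(\pi)\ge\max_{\mathcal A_l}V_{z,u}-M^3\rho_2\theta_l. \tag{11}$$

Members of $\mathcal A_l$ with different level-$l$ labelings have $\operatorname{dist}_u\ge\theta_l$. Conditionally on $y$, apply Lemma D.1(b) to $z$, with $\varsigma=\rho_1$, $\eta=M^3\rho_2$ and $R=R_2:=4(\kappa_2+3)qd$. Each failure probability is at most $(M^{15}\sqrt\varepsilon)^{R_2}\le\varepsilon^{R_2/4}$. So, except with probability $\varepsilon^3$, every list has fewer than $K^{R_2}$ entries.

**Step 4: no frame has many small sums.** Call $v\in\{0,\pm1\}^n$ a *listed vector* of a frame if
$$v=\mathbf 1_{\pi_0^{-1}(G)}-\mathbf 1_{\pi^{-1}(G)}$$
for some level $l\ge2$, some group $G\in\mathcal G_l$, and some $\pi$ whose level-$l$ labeling is on the list. A frame has at most $K^{R_2+2}\le M^{O(qd)}$ listed vectors. Choose $\Lambda$ large enough that this is at most $\varepsilon^{-d/6}$.

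Put $r=6(\kappa_2+3)q$, and condition on $y$ and $g$. This fixes all frames and listed vectors. By Lemma A.1(c), $r$ fixed linearly independent listed vectors satisfy
$$\Big\|\sum_iv_j(i)x_i\Big\|\le2n\varepsilon\qquad(j\in[r]) \tag{12}$$
with probability at most $(2n\sqrt\varepsilon)^{rd}\le\varepsilon^{rd/3}$. Hence some frame has such vectors with probability at most
$$\varepsilon^{-\kappa_2qd-rd/6+rd/3}\le\varepsilon^3 .$$

**Step 5: a large plateau produces such a frame.** Let $W$ be a plateau with at least $L=M^{4k_0}K^r$ members, and fix one of them. For each $\pi\in W$, record three things:

- the set $A$ of clusters in which $\pi$ differs from the fixed member, where $|A|\le k_0$ by Step 2;
- the sizes of these clusters under $\pi$;
- the single-linkage hierarchy of $(c_a^\pi)_{a\in A}$, obtained by deleting the edges of a minimum spanning tree in decreasing order of length.

There are at most $M^{4k_0}$ records. So some $W_1\subseteq W$ with $|W_1|\ge K^r$ has a common record.

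For $j=1,\dots,r$, let $l_j$ be the smallest level at which two members of $W_j$ have different labelings, and let $i_j$ be a point at which these labelings differ. Then $l_j\ge2$. Let $W_{j+1}$ consist of the members of $W_j$ that give $i_j$ its most frequent label in $[K]$. The process can continue because $|W_j|\ge K^{r-j+1}$.

Choose $\pi_0\in W_{r+1}$. Let $G_j\in\mathcal G_{l_j}$ be the group containing $\pi_0(i_j)$, and choose $\pi_j\in W_j$ with $\pi_j(i_j)\notin G_j$. Put
$$v_j=\mathbf 1_{\pi_0^{-1}(G_j)}-\mathbf 1_{\pi_j^{-1}(G_j)}.$$
Then $v_j(i_j)=1$ and $v_j(i_{j'})=0$ for $j'<j$, so these vectors are linearly independent. They satisfy (12), because corresponding clusters of $\pi_0$ and $\pi_j$ have equal sizes and means within $2\varepsilon$.

Let $C=C^{\pi_0}$. Complete $\pi_0$, $A$ and the hierarchy to a frame by choosing a tuple $u\in\mathcal U(A,\rho_2)$ that $\rho_2$-approximates $C$ on $A$. It remains to show that each $v_j$ is listed for this frame.

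Write $l=l_j$. By the minimality of $l_j$, we have $\pi_j\in\mathcal A_l$. Let $\theta$ be the least distance between centers of $C$ in different groups of $\mathcal G_l$, so that $\theta\le2\theta_l$. By single linkage, every group of $\mathcal G_{l-1}$ is connected by tree edges of length at most $\theta$, and so has diameter at most $K\theta$. In particular, $\operatorname{dist}_u\le3K\theta_l$ on $\mathcal A_l$.

Let $\Delta_a$ be the sum of the points of cluster $a$ under $\pi_0$ minus their sum under $\pi_j$. Then $\sum_a\|\Delta_a\|\le2n\varepsilon$, and the $\Delta_a$ add up to zero over each group of $\mathcal G_{l-1}$. Subtracting one center of each group from all centers of that group gives
$$V_{x,C}(\pi_0)-V_{x,C}(\pi_j)=\sum_{a\in A}\langle c_a,\Delta_a\rangle\le2nK\varepsilon\theta\le4nK\varepsilon\theta_l .$$
Since $\pi_0$ maximizes $V_{x,C}$ on $\mathcal A_l$, inequality (10) applied to $z$ yields
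$$\max_{\mathcal A_l}V_{z,u}-V_{z,u}(\pi_j)\le(4nK\varepsilon+9nKM\rho_2)\,\theta_l\le M^3\rho_2\theta_l .$$
This is (11), so $v_j$ is listed. The event excluded in Step 4 has therefore occurred.

We conclude that $p(\varepsilon,L)\le4\varepsilon^3+p_0$ for all $\varepsilon\le\varepsilon_0:=M^{-\Lambda q}$, where $p_0$ is negligible. Since $L=M^{4k_0}K^r=M^{O(\sqrt K)}$ does not depend on $\varepsilon$, this proves (3). ∎
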